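# Price systems, the Euclidean algorithm and loss of smoothness in markets with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study long-run investment in a bond and a stock with proportional transaction costs. The log returns are i.i.d. with finitely many values, the utility is a power or the logarithm, and the frictionless optimal proportion in stock lies strictly between 0 and 1. We characterize the spreads at which the optimal growth rate is twice differentiable. The rate is piecewise analytic if the log returns are commensurable. Otherwise its left and right second derivatives differ on a dense subset of a half-line. An incommensurable binomial model with relative risk aversion at most one has a critical spread. Below it the singularities form a sequence governed by the Euclidean algorithm, and above it they are dense. The same algorithm gives a finite formula for the buyer's price of European calls and puts, with physical delivery and fractional exercise, in the binomial model with arbitrary costs.

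## 1. Introduction

Price systems turn hedging and investment under transaction costs into problems about martingales [10]. For the binomial model, Chiang, Shiu and Sheu [6] wrote these martingales as controlled processes. They obtained two backward recursions, one for power utility and one for the price of a derivative. They solved the first when the horizon is too short for the expected return to cover the costs, and asked how to evaluate the second. We study both problems for arbitrary costs.

Let $\lambda_0,\lambda_1$ be the costs for buying and selling, and put $\ell=\log\frac{1+\lambda_0}{1-\lambda_1}$. Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, where $\gamma=0$ stands for $\log x$. Our main object is the optimal growth rate of the liquidation value $W_T$,

$$g(\ell)=\lim_{T\to\infty}\frac1T\log U^{-1}\big(\sup E[U(W_T)]\big).\tag{1.1}$$

In the Black–Scholes model, $g$ is found from a scalar analytic equation [14, 8, 9]. In discrete time, it is classical that the investor keeps his position in a band [7], and the long-run Bellman equation is solved abstractly in [11]. The closest explicit result is due to Bayer and Veliyev [1]. They treat logarithmic utility in the binomial model with $ud=1$, assuming that the band is a whole number of steps wide.

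We show that a smooth formula for $g$ does not exist in general. Assume that the log returns are i.i.d. with finitely many values, and that the frictionless optimal proportion in stock is in $(0,1)$. Then the following hold.

* The function $g$ is $C^1$ and has one-sided second derivatives. They differ exactly when the log price can move from one edge of the band precisely onto the other and the width of the band is not stationary in $\ell$. The last condition is automatic for $\gamma\ge0$ (Theorem 3). So the cases solved in [1] are the singular points of that model.
* The function $g$ is piecewise analytic if and only if the log returns are commensurable. Otherwise its singular points are dense in a half-line (Corollary 5).
* In a binomial model with $\log u/\log d$ irrational and $0\le\gamma<1$, the change occurs at one critical spread. The singular points below it correspond to the steps of the Euclidean algorithm (Theorem 7).

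The irregular case is the usual one. The discounted steps of a Cox–Ross–Rubinstein tree are incommensurable for all but countably many interest rates. If $\log(u/d)=0.02$ and the relative risk aversion is at most 5, Theorem 7 then gives dense singularities throughout $\ell>10^{-5}$.

The Euclidean algorithm also enters the pricing problem. Boyle and Vorst [3] found the buyer's price of a call under conditions that require small costs. For larger costs there are algorithms and special cases [2, 5, 12]. Theorem 8 gives a formula for all costs and horizons, for physical delivery with fractional exercise.

Two questions are left open. We do not treat investors who would borrow or sell short in the absence of costs. For $\gamma<0$ we prove that both regimes occur, but not that a single spread separates them.

Section 2 fixes the notation. Section 3 constructs the optimal band and its price system. Sections 4 and 5 study the dependence on the costs. Sections 6, 7 and 8 are devoted to the binomial model.

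## 2. Multinomial market with one stock

The bond price is 1. The stock price is $S_k=S_0e^{Z_k}$, where $Z_k=X_1+\dots+X_k$ and the $X_i$ are independent copies of a variable $X$ with finitely many values. Let $\lambda_0\ge0$ and $0\le\lambda_1<1$. The stock is sold at $B_k=(1-\lambda_1)S_k$ and bought at $e^\ell B_k$. We write $\Sigma_k=[B_k,e^\ell B_k]$.

A strategy is an adapted self-financing process $(x^0_k,x^1_k)$ of holdings in bond and stock. It is admissible if its liquidation value $W_k$ is always nonnegative. The supremum in (1.1) is over admissible strategies starting with one bond.

**Definition.** A price system is a pair of positive martingales $(\rho^0,\rho^1)$ with $\rho^1_k/\rho^0_k\in\Sigma_k$.

A trade cannot increase $\rho^0x^0+\rho^1x^1$, and this quantity dominates $\rho^0W$. Hence

$$E[\rho^0_TW_T]\le\rho^0_0.\tag{2.1}$$

Put $E_\gamma[V]=\gamma^{-1}\log E[e^{\gamma V}]$ and $E_0=E$. Then (1.1) is the limit of $T^{-1}\sup E_\gamma[\log W_T]$. In Sections 3, 4, 5 and 7 we assume

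$$\gamma<1,\qquad E[e^X]>1,\qquad E[e^{(\gamma-1)X}]>E[e^{\gamma X}].\tag{A}$$

The last two inequalities say that $E[U(1-\pi+\pi e^X)]$ is maximal at some $\pi\in(0,1)$. They imply that $X$ takes both signs.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

## 3. Price systems and the optimal growth rate

Let $Y=\log(x^1B/x^0)$. Between trades, $Y$ moves by $X$. We look for a certainty equivalent of the form $x^0e^{h(Y)}$.

Put $F(y)=\log(1+e^y)$ and $\sigma=F'$. Let $\mathcal R_\ell$ be the set of Lipschitz functions $r:\mathbb R\to[0,\ell]$ with $0\le-r'\le1-\gamma$. For $r\in\mathcal R_\ell$, let $h$ be a primitive of $w(y)=\sigma(y+r(y))$, and put

$$Mh(y)=E_\gamma[h(y+X)].$$

The *tilted chain* moves from $y$ to $y+x$ with probability proportional to $P(X=x)e^{\gamma h(y+x)}$. We write $\tilde E$ for its expectation. Since $0<h'<1$, these probabilities are bounded below, uniformly in $y$, $r$ and $\ell$. Define $\bar w$ and $\bar r$ by

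$$\bar w(y)=(Mh)'(y)=\tilde E[w(y+X)]=\sigma(y+\bar r(y)).$$

The next theorem is of a familiar type [7, 11], and its verification step follows the method of [9]. We give the proof because we need its estimates.

**Theorem 1.** *Assume (A). For each $\ell\ge0$ there is exactly one $r\in\mathcal R_\ell$ with*

$$r=\min\{\ell,\max\{0,\bar r\}\}.\tag{3.1}$$

*It has the following properties.*

*(a) The equations $\bar r(a)=\ell$ and $\bar r(b)=0$ have unique solutions, and $L=b-a\ge\ell/(1-\gamma)$. There is a constant $g$ such that $Mh\le h+g$, with equality exactly on $[a,b]$.*

*(b) We have $\sup E_\gamma[\log W_T]=gT+O(1)$. The strategy that keeps $Y$ in $[a,b]$ by minimal trades achieves $gT+O(1)$. Along it, $B_ke^{r(Y_k)}$ is the ratio of a price system.*

*(c) The quantities $r,a,b,g$ depend continuously on $\ell$, and $L(0)=0$.*

*(d) If $\gamma\ge0$, then $L(\ell)-\ell$ is nondecreasing.*

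*Proof.* Let $r\in\mathcal R_\ell$, and let $v(y)$ be the tilted variance of $w(y+X)$. We have $\bar w'=\tilde E[w']+\gamma v$ and $\bar w(1-\bar w)=\tilde E[w(1-w)]+v$. Therefore, almost everywhere,

$$-\bar r'\,\bar w(1-\bar w)=\tilde E[-r'w(1-w)]+(1-\gamma)v.\tag{3.2}$$

It follows that $0\le-\bar r'\le1-\gamma$. So the right side of (3.1) maps $\mathcal R_\ell$ into itself. For locally uniform convergence, this map is continuous and the convex set $\mathcal R_\ell$ is compact. The Schauder–Tychonoff theorem gives a solution of (3.1).

(a) If $v(y)=0$, then $\bar r(y)=X+r(y+X)$ for every value of $X$, and hence $0<\bar r(y)<\ell$. By (3.2),

$$-\bar r'\ge\kappa\quad\text{near every point where }\bar r\in\{0,\ell\}.\tag{3.3}$$

Letting $y\to\mp\infty$ in the definition of $\bar r$ gives

$$\bar r(-\infty)=r(-\infty)+\log E[e^X],\qquad \bar r(\infty)=r(\infty)-\log\frac{E[e^{(\gamma-1)X}]}{E[e^{\gamma X}]}.$$

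By (A) and (3.1), $\bar r(-\infty)>\ell$ and $\bar r(\infty)<0$. So $a$ and $b$ exist, they are unique by (3.3), and $\ell\le(1-\gamma)L$. The derivative of $Mh-h$ is positive below $a$, zero on $[a,b]$ and negative above $b$. This proves (a).

(b) Put $\Phi=x^0e^{h(Y)}$. On $\{Y\le a\}$ it is a multiple of $x^0+e^\ell Bx^1$, and on $\{Y\ge b\}$ it is a multiple of $x^0+Bx^1$. So the trades of the band strategy change neither $\Phi$ nor its gradient. Along this strategy define

$$\rho^0_k=e^{-\gamma gk}\Phi_k^\gamma\frac{1-w(Y_k)}{x^0_k},\qquad \rho^1_k=e^{-\gamma gk}\Phi_k^\gamma\frac{w(Y_k)}{x^1_k}.$$

This pair equals $e^{-\gamma gk}\Phi^{\gamma-1}\nabla\Phi$, so it is unchanged by the trades. It is a martingale because $Mh=h+g$ and $\bar w=w$ on $[a,b]$. Its ratio is $B_ke^{r(Y_k)}\in\Sigma_k$.

Let $\hat P$ have density $e^{-\gamma gT}(\Phi_T/\Phi_0)^\gamma$. Since $Y_T\in[a,b]$, (2.1) gives $\hat E[W_T/\Phi_T]\le C$ for the liquidation value of any admissible strategy. Moreover,

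$$E_\gamma[\log W_T]=gT+\log\Phi_0+\hat E_\gamma[\log(W_T/\Phi_T)].$$

The last term is at most $\log C$ by Jensen's inequality. For the band strategy it is also bounded below. This proves (b).

We now prove uniqueness. By (b), two solutions have the same $g$. The function $h_1-h_2$ is nondecreasing below $a_1$ and nonincreasing above $b_1$. So its set $K$ of maximum points is nonempty and is preserved by projection onto $[a_1,b_1]$. For $y\in K\cap[a_1,b_1]$,

$$h_1(y)+g=Mh_1(y)\le Mh_2(y)+\max(h_1-h_2)\le h_1(y)+g.$$

Hence $y\in[a_2,b_2]$, and $y+X\in K$ for every value of $X$. Repeating a positive or a negative step, we find $a_1,b_1\in K\cap[a_2,b_2]$. By symmetry the two bands coincide, and $a_1$ is also a minimum point. Thus $h_1-h_2$ is constant.

(c) Compactness and uniqueness give the continuity of $r$, and hence of $\bar r$ and $v$. The continuity of $a,b,g$ follows from (3.3). The continuity of $v$ also shows that (3.3) holds locally uniformly in $\ell$. For $\ell=0$ the equations for $a$ and $b$ coincide.

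(d) If $\gamma\ge0$, every $w$ is nondecreasing. If $r_1\ge r_2$, the first tilted law has a nondecreasing density with respect to the second. Therefore $\bar r_1\ge\bar r_2$.

Let $r_\ell$ solve (3.1), let $t>0$, and put $r^t(y)=t+r_\ell(y+t)$. Then $r^t\ge r_\ell$ and $\overline{r^t}(y)=t+\bar r_\ell(y+t)$. So the map in (3.1) for the spread $\ell+t$ preserves the set $\{r\in\mathcal R_{\ell+t}:r_\ell\le r\le r^t\}$, and its unique fixed point lies there. This gives $b(\ell+t)\ge b(\ell)$ and $a(\ell+t)\le a(\ell)-t$. □

## 4. Multinomial model: equations for the trading boundaries

We use the index 0 for buying and 1 for selling, and write $y_0=a$, $y_1=b$. Normalize $h$ so that $h=H_0$ below $a$ and $h=H_1$ above $b$, where

$$H_0(y)=F(y+\ell)+\theta,\qquad H_1(y)=F(y).$$

Since $H_1'\le h'\le H_0'$, we have $h\le\min\{H_0,H_1\}$. The vector $\xi(\ell)=(g,\theta,a,b)$ is continuous in $\ell$.

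**Definition.** A number $m>0$ is *resonant* if, for some $n\ge1$, one of the walks $\pm Z$ has positive probability of lying in $(0,m)$ at times $1,\dots,n-1$ and being equal to $m$ at time $n$.

Fix $m>0$. Let $\tau_0^-,\tau_0^+,\tau_1^-,\tau_1^+$ be the first times $n\ge1$ at which $Z_n$ lies outside

$$(0,m),\qquad(0,m],\qquad(-m,0),\qquad[-m,0),$$

respectively. The two signs give the same times unless $m$ is resonant. Let $J=0$ for an exit downwards and $J=1$ for an exit upwards. With $\tau=\tau_i^\pm$, define

$$\Psi_i^\pm(y;g,\theta,\ell)=E_\gamma[H_J(y+Z_\tau)-g\tau]-H_i(y).\tag{4.1}$$

For each sign we consider four equations in the unknowns $(g,\theta,y_0,y_1)$:

$$\Psi_i^\pm(y_i;g,\theta,\ell)=0,\qquad\partial_y\Psi_i^\pm(y_i;g,\theta,\ell)=0,\qquad i=0,1.\tag{4.2}$$

They describe an investor whose trading dates are frozen while $\ell$ varies. The next theorem compares him with the true investor.

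**Theorem 2.** *Assume (A). Fix $\ell_*>0$ and take $m=L(\ell_*)$. For each sign, $\xi(\ell_*)$ is a nondegenerate solution of (4.2), and it lies on an analytic curve of solutions $\xi^\pm(\ell)=(g^\pm,\theta^\pm,a^\pm,b^\pm)$.*

*Put $\Delta=L(\ell)-m$, and let $\epsilon$ be the sign of $\Delta$ (either sign if $\Delta=0$). The following hold as $\ell\to\ell_*$.*

*(a) For both signs, $\xi-\xi^\pm=O(\Delta)$ and $g-g^\pm=O(\Delta^2)$. These bounds, and bounds on the first two derivatives of $\xi^\pm$, are locally uniform in $\ell_*$.*

*(b) We have $\xi-\xi^\epsilon=o(\Delta)$ and $g-g^\epsilon=o(\Delta^2)$. If no resonant number lies strictly between $m$ and $L(\ell)$, then $\xi(\ell)=\xi^\epsilon(\ell)$.*

*(c) If $m$ is resonant and $\Delta>0$, then $g^-(\ell)-g(\ell)\ge\kappa\Delta^2$.*

*Proof. Step 1: integrability.* Start the walk at $y\in[a,b]$, and let $\tau$ be its exit time from $[a,b]$. On $\{\tau>n\}$, the first $n$ steps of the tilted chain have density $\exp\gamma(h(y+Z_n)-h(y)-ng)$. The tilted transition probabilities are bounded below, so

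$$e^{-\gamma gn}P(\tau>n)\le Ce^{-\kappa n},\tag{4.3}$$

locally uniformly in $\ell$. Apply this at $\ell_*$ and split the expectation in (4.1) according to the value of $\tau$. The series converges geometrically in a complex neighborhood of $(\xi(\ell_*),\ell_*)$. Hence $\Psi_i^\pm$ is analytic there, with bounds that are locally uniform in $\ell_*$.

*Step 2: the residuals.* Let $h,g,\theta,y_i$ belong to a spread $\ell$ near $\ell_*$, while $\tau=\tau_i^\pm$ is defined with the fixed width $m$. Put $D=Mh-h-g$ and

$$\Xi_n(y)=h(y+Z_n)-ng-\sum_{k<n}D(y+Z_k).$$

The density process of the tilted chain is $\exp\gamma(\Xi_n-h(y))$. For $\gamma=0$, $\Xi_n$ is a martingale. In all cases the derivative $\Xi_n'$ is a tilted martingale with bounded increments. Since $\tau$ has exponential tails under both laws,

$$h(y)=E_\gamma[\Xi_\tau],\qquad h'(y)=\frac{E[e^{\gamma\Xi_\tau}\Xi_\tau']}{E[e^{\gamma\Xi_\tau}]}.\tag{4.4}$$

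Take $y=y_i$, where $h=H_i$ and $h'=H_i'$. Write $\Xi_\tau=H_J(y+Z_\tau)-g\tau+\zeta$, so that

$$\zeta=(h-H_J)(y+Z_\tau)-\sum_{k<\tau}D(y+Z_k).$$

If $\zeta=\zeta'=0$, then (4.4) is exactly (4.2). We estimate $\zeta$ for $i=0$; the other case is symmetric.

If $\Delta\ge0$, the sum vanishes. The first term and its derivative vanish unless $m\le Z_\tau<m+\Delta$. If $\Delta<0$, the first term vanishes. The $k$-th term of the sum and its derivative vanish unless $m+\Delta<Z_k\le m$.

The functions $h-H_1$ and $D$ have Lipschitz derivatives, and both vanish with their derivatives at $b$. Hence $|\zeta|\le C\tau\Delta^2$ and $|\zeta'|\le C\tau|\Delta|$. By (4.3) and (4.4),

$$\Psi_i^\pm(y_i;g,\theta,\ell)=O(\Delta^2),\qquad\partial_y\Psi_i^\pm(y_i;g,\theta,\ell)=O(\Delta).\tag{4.5}$$

In particular, $\xi(\ell_*)$ solves (4.2) for both signs.

For the sign $\epsilon$, a visit to $m$ itself contributes nothing. Indeed, it is not an exit when $\Delta>0$, and it is an exit when $\Delta<0$. So $\zeta=\zeta'=0$ unless the walk takes a value strictly between $m$ and $m+\Delta$ by time $\tau$. The first such value is a resonant number. Thus the residuals vanish if there is no resonant number in this interval.

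In any case, $Z_1,\dots,Z_n$ take finitely many values. So for each $n$ we have $\zeta=\zeta'=0$ on $\{\tau\le n\}$ once $|\Delta|$ is small. By (4.3), the bounds (4.5) improve to $o(\Delta^2)$ and $o(\Delta)$ for the sign $\epsilon$.

*Step 3: the Jacobian.* At $(\xi(\ell_*),\ell_*)$ we have $\partial_y\Psi_i=0$, so the Jacobian of (4.2) is block triangular. For the tilted chain started at $y_i$, let $s_i=\tilde E[\tau]\ge1$ and $q_i=\tilde P(J\ne i)>0$. The first block is

$$\frac{\partial(\Psi_0,\Psi_1)}{\partial(g,\theta)}=\begin{pmatrix}-s_0&-q_0\\-s_1&q_1\end{pmatrix},\tag{4.6}$$

which is invertible. The second block is diagonal. From $H_j''=H_j'(1-H_j')$ and $\partial_y\Psi_i=0$, its entries are

$$\partial_y^2\Psi_i=-(1-\gamma)\widetilde{\operatorname{Var}}\,H_J'(y_i+Z_\tau)<0.\tag{4.7}$$

The variance is positive because a first step away from the band gives a value different from the mean $H_i'(y_i)$. The $q_i$ and the variances are bounded below, locally uniformly in $\ell_*$.

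The implicit function theorem now gives the curves $\xi^\pm$. It also bounds $|\xi-\xi^\pm|$ by a constant times the residuals (4.5). This proves the assertions about $\xi$.

*Step 4: the growth rate.* By (4.7), the function $\Psi_i^\pm(\,\cdot\,;g^\pm,\theta^\pm,\ell)$ is concave on a fixed neighborhood of $y_i(\ell_*)$. Its maximum there is zero, attained at $y_i^\pm$. Hence

$$-C|y_i-y_i^\pm|^2\le\Psi_i^\pm(y_i;g^\pm,\theta^\pm,\ell)\le0.\tag{4.8}$$

Subtract this quantity from the first residual in (4.5), and invert (4.6). We obtain $g-g^\pm=O(\Delta^2)$ and $g-g^\epsilon=o(\Delta^2)$.

For (c), use the sign $-$ with $\Delta>0$. Then $\zeta=(h-H_J)(y_i+Z_\tau)\le0$. For at least one $i$, a fixed path of positive probability stops inside the band, at distance $\Delta$ from the opposite edge. On this path $\zeta\le-\kappa\Delta^2$, by (3.3). By (4.4), both numbers $\Psi_i^-(y_i;g,\theta,\ell)$ are nonnegative, and one is at least $\kappa\Delta^2$.

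By (4.8) and the mean value theorem, the same is true of the two numbers

$$s_0(g^--g)+q_0(\theta^--\theta),\qquad s_1(g^--g)-q_1(\theta^--\theta),$$

where the coefficients are now close to those in (4.6). Multiply the first by $q_1$ and the second by $q_0$, and add. This gives (c). □

## 5. Multinomial model: dependence on the costs

We call $\ell$ *stationary* if $L'(\ell)$ exists and is zero. Let $\mathcal S$ be the set of $\ell>0$ at which $g$ is not twice differentiable.

**Theorem 3.** *Assume (A). On $(0,\infty)$, $g$ has a locally Lipschitz derivative, and $g'$ has left and right derivatives at every point. Moreover,*

$$\mathcal S=\{\ell>0:\ L(\ell)\text{ is resonant and }\ell\text{ is not stationary}\}.$$

*If $\gamma\ge0$, then $L$ is an increasing homeomorphism of $(0,\infty)$ without stationary points. In this case the left derivative of $g'$ exceeds the right derivative at every point of $\mathcal S$.*

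*Proof.* Use the notation of Theorem 2, and put $t=\ell-\ell_*$ and $L^\pm=b^\pm-a^\pm$. By Theorem 2(b),

$$\Delta=L^\epsilon(\ell)-m+o(\Delta).\tag{5.1}$$

Hence $\Delta=O(t)$, and $\Delta=(L^\epsilon)'(\ell_*)t+o(t)$.

So the Dini derivatives of the continuous function $L$ are locally bounded, and $L$ is locally Lipschitz. By Theorem 2(a), $g'(\ell_*)$ exists and equals both $(g^\pm)'(\ell_*)$. Also,

$$|g(\ell)-g(\ell_*)-g'(\ell_*)t|\le Ct^2,$$

locally uniformly in $\ell_*$. Exchanging $\ell$ and $\ell_*$ shows that $g'$ is locally Lipschitz.

In particular, $g(\ell)+C\ell^2$ is locally convex. For a convex function, a one-sided expansion of second order gives the one-sided derivative of the derivative. To see this, compare the derivative at $t$ with the difference quotients between $t$ and $(1\pm\delta)t$, and let $\delta\to0$. So it suffices to expand $g$ on each side of $\ell_*$. There are two cases.

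(i) Suppose $\Delta=o(t)$ along some sequence. By Theorem 2(a), both $(L^\pm)'(\ell_*)$ vanish. Then $\Delta=o(t)$ as $t\to0$, so $\ell_*$ is stationary. On both sides $g=g^++o(t^2)$, and $\ell_*\notin\mathcal S$.

(ii) Suppose $|\Delta|\ge\kappa|t|$ for small $t$. Then $\ell_*$ is not stationary, and $\Delta$ has a constant sign on each side. The two signs are opposite, since otherwise (5.1) would hold on both sides with the same $\epsilon$. It follows that both $(L^\pm)'(\ell_*)$ are nonzero.

We have $g=g^++o(t^2)$ on the side where $\Delta>0$, and $g=g^-+o(t^2)$ on the other. If $m$ is not resonant, then $g^+=g^-$ and $\ell_*\notin\mathcal S$. If $m$ is resonant, Theorem 2(c) gives $g^--g^+\ge\kappa t^2$ on the first side. So $(g^-)''(\ell_*)>(g^+)''(\ell_*)$, and $\ell_*\in\mathcal S$.

For $\gamma\ge0$, Theorem 1(c) and (d) show that $L$ is a homeomorphism, and that (ii) always holds with $\Delta>0$ on the right. □

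**Theorem 4.** *Assume (A).*

*(a) No level set of $L$ has an accumulation point in $(0,\infty)$. The nonstationary points form a dense open set.*

*(b) Suppose the resonant numbers do not accumulate at $L(\ell_*)$. Then $g,a,b$ are analytic in a punctured neighborhood of $\ell_*$. They are also analytic at $\ell_*$ if $L(\ell_*)$ is not resonant.*

*(c) Suppose $X$ takes values $\alpha>0$ and $-\beta<0$ with $\alpha/\beta$ irrational. Then $\mathcal S$ is dense in $\{\ell:L(\ell)>\alpha+\beta\}$.*

*Proof.* (a) Let $\ell_*>0$ be an accumulation point of $\{L=m\}$. At nearby points of this set $L^\pm=m$, by Theorem 2(a). By analyticity, $L^\pm\equiv m$. Then (5.1) reads $\Delta=o(\Delta)$, so $L=m$ near $\ell_*$. The accumulation points thus form an open and closed subset of $(0,\infty)$. This subset is empty because $L$ is unbounded.

In particular, $L$ is constant on no interval, so the nonstationary points are dense.

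Let $\ell_*$ be nonstationary, and let $\ell\to\ell_*$ from one side. For each $n$, the exit rules for the width $L(\ell)$ eventually agree up to time $n$ with those for the width $m$ and the sign $\epsilon$. By (4.3), the partial derivatives of the systems (4.2) based at $\ell$ converge to those of the system of sign $\epsilon$ based at $\ell_*$. So the slopes $(L^\pm)'$ based at $\ell$ converge to $(L^\epsilon)'(\ell_*)\ne0$. Hence all points near $\ell_*$ are nonstationary.

(b) By (a), $\Delta$ has a constant sign on each side of $\ell_*$. By Theorem 2(b), $\xi=\xi^\epsilon$ near $\ell_*$. If $m$ is not resonant, then $\xi^+=\xi^-$.

(c) Let $m=i\alpha-j\beta>\alpha+\beta$, with integers $i,j\ge0$. Arrange $i$ steps $\alpha$ and $j$ steps $-\beta$ as follows. Step down if the position exceeds $\beta$ and a downward step remains, and step up otherwise. An upward step is always available when required, since the total is $m$.

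The path stays in $(0,\alpha+\beta]$ until the downward steps are used up, and then it increases to $m$. So $m$ is resonant. Such numbers are dense in $(\alpha+\beta,\infty)$.

By (a), any open interval on which $L>\alpha+\beta$ contains an open interval of nonstationary points. There $L$ is continuous and not constant, so it takes a resonant value. Theorem 3 completes the proof. □

**Corollary 5.** *Assume (A). If the values of $X$ lie in $\delta\mathbb Z$ for some $\delta>0$, then $g$ is analytic outside a locally finite subset of $(0,\infty)$. Otherwise $\mathcal S$ is dense in the half-line*

$$\ell>(1-\gamma)(\max X-\min X).$$

*Proof.* In the first case the resonant numbers lie in $\delta\mathbb Z$, and Theorem 4(a) and (b) apply. In the second case some positive value and some negative value of $X$ have an irrational ratio. Use Theorem 4(c) and $L\ge\ell/(1-\gamma)$. □

## 6. Binomial model and the Euclidean algorithm

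From now on $X$ takes the two values $\alpha=\log u>0$ and $-\beta=\log d<0$. Put $c=\alpha+\beta$. Then $Z_n\in n\alpha+c\mathbb Z$.

Let $0\le m<c$ and $\eta=c-m$. Start from $(\alpha',\beta',m';\nu_1,\nu_0)=(\alpha,\beta,m;1,1)$, and apply the following rules as long as possible.

(E1) If $\beta'<\alpha'$ and $\beta'\le m'$, subtract $\beta'$ from $\alpha'$ and from $m'$, and add $\nu_0$ to $\nu_1$.

(E2) If $\alpha'<\beta'$ and $\alpha'\le m'$, subtract $\alpha'$ from $\beta'$ and from $m'$, and add $\nu_1$ to $\nu_0$.

Throughout, $\alpha'+\beta'-m'=\eta$ and $m'\ge0$. The procedure stops, since an infinite Euclidean algorithm drives $\alpha'+\beta'$ to zero. We call its output the *reduction of $m$*. It is *proper* if $m'<\min\{\alpha',\beta'\}$. Otherwise $\alpha'=\beta'\le m'$.

The next lemma is a form of the classical gap theorem for rotations [13].

**Lemma 6.** *Suppose the reduction is proper. Then $\nu_1$ is the first $n\ge1$ for which $n\alpha+c\mathbb Z$ meets $(0,\eta)$, and the common point is $\alpha'$. Likewise $\nu_0$ is the first $n\ge1$ for which it meets $(-\eta,0)$, and the common point is $-\beta'$. If the reduction is not proper, neither interval is ever met.*

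*Proof.* For $z=(i,j)\in\mathbb Z^2$ put $V(z)=i\alpha-j\beta$ and $N(z)=i+j$. Then $n\alpha+c\mathbb Z=\{V(z):N(z)=n\}$.

Start with $e_1=(1,0)$ and $e_0=(0,1)$. Replace $e_1$ by $e_1+e_0$ in (E1), and $e_0$ by $e_0+e_1$ in (E2). At every stage $V(e_1)=\alpha'$, $V(e_0)=-\beta'$ and $N(e_i)=\nu_i$.

We claim that each $z$ with $N(z)\ge1$ and $|V(z)|<\eta$ has the form $ie_1+je_0$ with integers $i,j\ge0$. This holds at the start because $\eta\le c$. When (E1) applies, $\alpha'\ge\eta$, and $i>j$ would give $V(z)\ge\alpha'\ge\eta$. So $z=i(e_1+e_0)+(j-i)e_0$ has the required form. The rule (E2) is symmetric.

At the end, $V(z)>0$ forces $i\ge1$, and $V(z)<0$ forces $j\ge1$. In the proper case $\alpha',\beta'<\eta$, which proves the first two assertions. In the other case every $V(z)$ is a multiple of $\alpha'$, and $\eta\le\alpha'$. □

## 7. Binomial model: expected utility and the critical spread

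Let $\alpha/\beta$ be irrational. Starting from $(\alpha,\beta)$, repeatedly subtract the smaller entry from the larger. Let $\delta_k$ be the larger entry after $k$ steps. Then $\delta_k$ decreases strictly to zero.

**Theorem 7.** *Assume (A), and let $\alpha/\beta$ be irrational.*

*(a) The resonant numbers below $c$ are the numbers $c-\delta_k$, $k\ge0$. On $\{\ell>0:L(\ell)<c\}$, the functions $g,a,b$ are analytic away from the isolated points where $L$ takes one of these values. On this set the expectations in $\Psi_0^+$ and $\Psi_1^+$ are sums of $\nu_0+1$ and $\nu_1+1$ terms, where $\nu_0,\nu_1$ come from the reduction of $L(\ell)$.*

*(b) The set $\mathcal S$ is dense in $\{\ell:L(\ell)>c\}$. For all but countably many $\ell$ in this set, the function $r$ that generates the price system fails to be differentiable on a dense subset of $[a,b]$.*

*(c) If $(1-\gamma)c<4$, then $L(\ell)>c$ for all $\ell>(1-\gamma)c^3/4$.*

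*(d) Let $0\le\gamma<1$ and $\ell_c=L^{-1}(c)$. Then $\mathcal S\cap(0,\ell_c)$ is the sequence $L^{-1}(c-\delta_k)$, which increases to $\ell_c$, and $\mathcal S$ is dense in $(\ell_c,\infty)$.*

*Proof.* (a) Let $z_n$ be the point of $n\alpha+c\mathbb Z$ in $(0,c)$. Then $0,z_1,z_2,\dots$ is a path of $Z$, and it is the only one that stays in $(0,c)$ after time 0.

So $Z$ makes $m=c-\eta$ resonant exactly when the first point of the sets $n\alpha+c\mathbb Z$ in $[-\eta,0)$ is $-\eta$. Similarly, $-Z$ does so exactly when the first point in $(0,\eta]$ is $\eta$.

Let $k$ be the first index with $\delta_k\le\eta$. Apply Lemma 6 with a number slightly larger than $\eta$. The reduction stops after $k$ steps, and the larger modulus of the two first points is $\delta_k$. Hence $m$ is resonant if and only if $\eta=\delta_k$. Analyticity follows from Theorem 4.

By Lemma 6, the path $(z_n)$ first leaves $(0,m]$ at time $\nu_0$. At each earlier time exactly one of the two steps exits, and at time $\nu_0$ both do. This gives $\nu_0+1$ terms. The other count is symmetric.

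(b) The first assertion is Theorem 4(c). For the second we may assume $L\notin\alpha\mathbb Z+\beta\mathbb Z$. By Theorem 4(a), this excludes only countably many $\ell$.

The function $\psi=e^{\gamma h}w$ satisfies $\psi(y)=e^{-\gamma g}E[\psi(y+X)]$ on $[a,b]$. For small $t>0$ put

$$Q_t(y)=\frac{\psi(y+t)+\psi(y-t)-2\psi(y)}t.$$

These functions are locally uniformly bounded. As $t\downarrow0$ they tend to zero wherever $r$ is differentiable, in particular outside $[a,b]$. By (3.3), $\limsup Q_t(a)<0$.

Let $y\in(a,b)$, and let $\tau_t$ be the exit time of $y+Z$ from $[a+t,b-t]$. By (4.3) and optional stopping,

$$Q_t(y)=E[e^{-\gamma g\tau_t}Q_t(y+Z_{\tau_t})].$$

On almost every path, $\tau_t$ equals the exit time from $(a,b)$ for small $t$. Suppose the walk can leave $(a,b)$ exactly at $a$. Then it cannot reach $b$ exactly, by our assumption on $L$. Fatou's lemma and (4.3) give $\limsup Q_t(y)<0$. So $r$ is not differentiable at $y$.

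This applies to $y=a+c-z_n$, from which the walk can follow the points $a+c-z_k$, $k=n,\dots,1$, and then step to $a$. These points are dense in $(a,a+c)$. Adding nonnegative multiples of $\beta$ gives a dense set of such points in $(a,b)$.

(c) Suppose $L\le c$. For almost every starting point $y\in(a,b)$, (3.2) shows that $-r'w(1-w)+(1-\gamma)w^2$ is a martingale along the tilted chain until the exit time $\tau$ from the band. The same holds for $w$. Since $r'=0$ outside the band,

$$-r'(y)\,w(y)(1-w(y))=(1-\gamma)\widetilde{\operatorname{Var}}\,\omega,\qquad\omega=w(y+Z_\tau).\tag{7.1}$$

The values of $\log(\omega/(1-\omega))$ lie in $[a+\ell-\beta,a+\ell]\cup[b,b+\alpha]$. This set has diameter at most $\Lambda=\max\{2c,\ell\}$.

Cassels' inequality states that $E[f_1^2]E[f_2^2]\le\frac{(A+A')^2}{4AA'}(E[f_1f_2])^2$ for positive variables with $0<A\le f_1/f_2\le A'$. Apply it to $\sqrt\omega$ and $\sqrt{1-\omega}$, and then use Jensen's inequality. We get

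$$w(y)(1-w(y))\le\cosh^2(\Lambda/4)\,\tilde E[\omega(1-\omega)].$$

Now $\tilde E[\omega(1-\omega)]=w(y)(1-w(y))-\widetilde{\operatorname{Var}}\,\omega$. So (7.1) gives $-r'\le(1-\gamma)\tanh^2(\Lambda/4)$. Integrating over $[a,b]$,

$$\ell\le(1-\gamma)\,c\,\tanh^2(\Lambda/4).$$

If $\Lambda=\ell$, the right side is at most $(1-\gamma)c\ell/4<\ell$, which is impossible. So $\Lambda=2c$, and $\ell\le(1-\gamma)c^3/4$.

(d) This follows from (a), (b) and Theorem 3. □

**Remark.** Let $0<\gamma<1$, and let $\hat V_0$ be the dual value function of [6, Section 7] for the horizon $T$. By Theorem 5 of that paper, $T^{-1}\log\inf\hat V_0$ tends to $\gamma g(\ell)/(1-\gamma)$. So Theorem 7 also describes the growth of the dual recursion.

## 8. Binomial model: a price formula for calls and puts

In this section $u>1>d$ and the costs are arbitrary, and (A) is not needed.

Let $f$ be convex on $(0,\infty)$. Consider an option whose holder may choose at time $T$ any portfolio $(Y^0,Y^1)$ such that $Y^0+Y^1A\le f(A)$ for all $A>0$. The functions $(A-K)^+$ and $(K-A)^+$ give the call and the put with physical delivery, of which any fraction may be exercised. The *buyer's price* $\pi_*(f)$ is the largest initial debt that the holder can be sure to clear at time $T$ by trading and exercising.

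Let $\Gamma_k$ be the union of the intervals $[B_0e^z,B_0e^{z+\ell}]$ over $z\in k\alpha+c\mathbb Z$. Put $f_{T+1}=f$. For $k=T,\dots,1$, let $f_k$ equal $f_{k+1}$ on $\Gamma_k$ and interpolate it linearly across each gap of $\Gamma_k$. This is the balayage operation used by Chacon and Walsh [4]. It preserves convexity and monotonicity.

Suppose $\ell<c$ has a proper reduction $(\alpha',\beta',\ell';\nu_1,\nu_0)$. Define

$$p_0=\frac{1-e^{-\beta'}}{e^{\alpha'-\ell'}-e^{-\beta'}},\qquad p_1=\frac{1-e^{\ell'-\beta'}}{e^{\alpha'}-e^{\ell'-\beta'}}.$$

For $s,s'\in\{0,1\}$, let $P_{ss'}(i,j)$ be the coefficient of $x^iy^j$ in the $(s,s')$ entry of

$$\begin{pmatrix}1-(1-p_0)y&-p_0x\\-(1-p_1)y&1-p_1x\end{pmatrix}^{-1}.$$

**Theorem 8.** *Let $f$ be convex.*

*(a) We have $\pi_*(f)=\min_{\Sigma_0}f_1$. An optimal strategy moves the short position $-x^1$, at each time $k$, to the nearest point of $[f_{k+1}'(B_k-),\,f_{k+1}'(e^\ell B_k+)]$.*

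*(b) Let $f$ also be monotone. Put $s=1$ if $f$ is nondecreasing and $s=0$ if it is nonincreasing, and let $A_0=B_0e^{(1-s)\ell}$. If $\ell\ge c$, or if the reduction of $\ell$ is not proper, then $\pi_*(f)=f(A_0)$. Otherwise*

$$\pi_*(f)=\sum P_{ss'}(i,j)\,f\big(A_0e^{i\alpha'-j\beta'+(s-s')\ell'}\big),\tag{8.1}$$

*where the sum is over $i,j\ge0$ and $s'\in\{0,1\}$ with $0<\nu_s+i\nu_1+j\nu_0-T\le\nu_{s'}$.*

*Proof.* (a) Represent a portfolio by the line $\varphi(A)=-x^0-x^1A$. Start with the constant line $\min_{\Sigma_0}f_1$. Suppose that $\varphi\le f_{k+1}$ on $\Sigma_k$ before the trade at time $k$.

A purchase lowers the slope and preserves $\varphi(e^\ell B_k)$. A sale raises the slope and preserves $\varphi(B_k)$. So after the stated trade, the slope is a subgradient of $f_{k+1}$ at a point of $\Sigma_k$ where $\varphi\le f_{k+1}$. Hence $\varphi\le f_{k+1}$ everywhere.

For $k<T$ we have $f_{k+1}=f_{k+2}$ on $\Sigma_{k+1}$, so the induction continues. At time $T$ we get $\varphi\le f$, and the holder clears his position by choosing $(-x^0,-x^1)$.

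For the converse, fix $A_0\in\Sigma_0$. We construct a measure $Q$ and a $Q$-martingale $A_k\in\Sigma_k$. The interval $\Sigma_k$ is covered by the spreads of the two successor nodes and the gap between them, if there is one. If $A_k$ lies in one of these spreads, move to that node and keep $A_{k+1}=A_k$. Otherwise move to the two ends of the gap with the martingale probabilities.

Then $f_{k+1}(A_k)$ is a $Q$-martingale, so $f_1(A_0)=E_Q[f(A_T)]$. For every strategy, $x^0_k+x^1_kA_k$ is a $Q$-supermartingale. Hence a debt that can be cleared is at most $f_1(A_0)$. This proves (a).

(b) By monotonicity the minimum in (a) is attained at the stated $A_0$. If $\ell\ge c$, there are no gaps and $A$ is constant.

Let $\ell<c$ and $\eta=c-\ell$. A value on the selling edge lies in a gap $n$ periods later exactly when $n\alpha+c\mathbb Z$ meets $(0,\eta)$. For the buying edge the corresponding interval is $(-\eta,0)$. By Lemma 6, $A$ is constant if the reduction is not proper.

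In the proper case, Lemma 6 and the relation $\eta=\alpha'+\beta'-\ell'$ give the following dynamics.

* On the selling edge (state 1), $A$ jumps after $\nu_1$ periods. It is multiplied by $e^{\alpha'}$ with probability $p_1$, and by $e^{\ell'-\beta'}$ otherwise.
* On the buying edge (state 0), $A$ jumps after $\nu_0$ periods. It is multiplied by $e^{\alpha'-\ell'}$ with probability $p_0$, and by $e^{-\beta'}$ otherwise.

An upward jump leads to state 1 and a downward jump to state 0. So $P_{ss'}(i,j)$ is the probability that the first $i+j$ jumps include $i$ upward ones and end in state $s'$. The value of $A$ is then the argument of $f$ in (8.1). The next jump occurs at time $\nu_s+i\nu_1+j\nu_0$, and the present state was entered $\nu_{s'}$ periods earlier. This gives the range of summation. □

**Remark.** If $\ell<\min\{\alpha,\beta\}$, no reduction takes place and $A$ is the two-state chain of Boyle and Vorst [3]. Theorem 8 says that, for these options, a market with larger costs either gives the intrinsic value $f(A_0)$ or behaves like a market with small costs observed on a slower clock.
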